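# Equity Without a Horizon: Ranking by Waiting Time Is Optimal When the Look-Back Period Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A volunteering platform that promotes under-served opportunities must decide how far back to look when it counts their sign-ups. We ask what an online display ranking can guarantee for every look-back horizon at once. In our model, volunteers arrive adversarially and sign up for the highest-ranked opportunity they find acceptable. The platform puts weight $\gamma$ on total sign-ups, and weight $1-\gamma$ on sign-ups for opportunities that are below an equity threshold once their recent history is counted. For a known horizon and large remaining thresholds, balancing has competitive ratio approaching $(e-1+\gamma)/e$.

We prove that the best horizon-free ratio is exactly $(1+\gamma)/2$, even with randomization and large thresholds. Ranking opportunities by how long they have waited attains it. If each volunteer accepts at most $d$ opportunities and all positive remaining thresholds are at least $16d$, the best ratio is $(1+\gamma)/2+\Theta((1-\gamma)/d^2)$. As a consequence, when only the order of the weights is known, greedy's ratio of $1/2$ is optimal for online vertex-weighted bipartite matching with adversarial arrivals, even among fractional algorithms.

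*Key words:* volunteering, display ranking, equity, online matching, ordinal information, competitive analysis

## 1. Introduction

On a volunteering platform, a few opportunities can collect many sign-ups while most receive none. A recent study of VolunteerMatch (Anonymous 2023, hereafter *the VM study*) addresses this imbalance by demoting an opportunity each time it gets a sign-up. Its model rewards every sign-up with $\gamma$, plus a further $1-\gamma$ while the opportunity is below its equity threshold. In that model, a balancing algorithm achieves the optimal competitive ratio $(e-1+\gamma)/e$ in the limit of large thresholds. The algorithm deployed from this theory, SmartSort, raised the weekly number of opportunities with a sign-up by 8–9%.

Between the model and the deployment lies a choice. The model starts every counter at zero, whereas a running platform inherits a history and must decide how much of it counts. The VM study points out that one allocation can look uniform over ten weeks and very uneven over one. After consulting managers, it settles on a week.

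Other stakeholders may choose differently. An opportunity last served ten days ago lacks access according to a weekly report, but not according to a monthly one. This motivates our question: *how much of the guarantee for balancing survives if one ranking algorithm has to be competitive for every look-back horizon?*

There is reason for optimism. All horizons agree on who has waited longer, and they differ only in where they draw the line. Moreover, when a volunteer takes the first acceptable opportunity on the list, ranking by waiting time is greedy for all horizons together, so it earns half of the best equity for each. One might expect some amount of balancing to improve on one half, as it does for any single horizon. We show that it cannot.

**The Optimal Horizon-Free Guarantee.** For volunteers of this kind, no online algorithm has a horizon-free ratio above $(1+\gamma)/2$ (Theorem 1 and Corollary 1). The bound allows randomization, holds for every common threshold, and applies even when the platform sees each volunteer's acceptable opportunities. Its proof uses a recursive random instance in which the evidence about the horizon develops on many time scales at once. With just two candidate horizons, the ratio is already at most $\gamma+0.618(1-\gamma)$, compared with about $\gamma+0.632(1-\gamma)$ for one (Proposition 2).

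**Selective Volunteers.** Suppose that each volunteer accepts at most $d$ opportunities and that all positive remaining thresholds are at least $16d$. For $\gamma=0$, we show that the best ratio lies between
$$\frac12+\frac1{256d^2}\qquad\text{and}\qquad\frac1{2\cos^2(\pi/(d+3))}=\frac12+\frac{\pi^2+o(1)}{2d^2}.$$
The lower bound comes from a randomized score-based ranking that uses nothing about volunteers' preferences except $d$ (Theorem 2).

**Ordinal Online Matching.** Vertex-weighted online matching admits ratio $1-1/e$ when the weights are known (Aggarwal et al. 2011). Greedy earns $1/2$ using only their order. We prove that under adversarial arrivals, no algorithm that uses only the order does better (Corollary 3).

Section 1.1 reviews related work. Section 2 presents the model and the optimal ratio. Section 3 considers selective volunteers, two horizons, and ordinal matching, and Section 4 concludes. Proofs not given in the text are in the appendices.

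### 1.1. Further Related Work

The ratio $1-1/e$ originates with Karp et al. (1990). Balancing attains it for budgeted allocation and assortment problems with large capacities (Mehta et al. 2007, Golrezaei et al. 2014), and Buchbinder et al. (2007) improve it when arrivals have bounded degree. The VM study extends this line to its bi-criteria objective. Rolling windows also appear, as capacity constraints, in matching with reusable resources (e.g., Cheng 2026). In all of these papers the algorithm knows which objective it will be judged by. Our requirement is closer in spirit to strongly adaptive learning (Daniely et al. 2015), which asks for a guarantee on every time interval.

The closest mathematical problem is vertex-weighted matching. Aggarwal et al. (2011) observe that greedy suits skewed weights and random ranking suits equal weights, and they interpolate between the two using the numerical weights. Ordinal information has been studied in secretary problems, where arrivals are random (Hoefer and Kodric 2017, Soto et al. 2021, Gravin et al. 2022). For ordinal vertex-weighted matching under adversarial arrivals, the best earlier bounds we know of are greedy's $1/2$ and the upper bound $1-1/e$ inherited from the unweighted problem. We close this gap. Gamlath et al. (2019) prove that $1/2$ is optimal in a different model, where edges arrive one at a time. Our instances use ordinary one-sided vertex arrivals.

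We borrow three standard tools: averaging over random instances (Yao 1977), hiding a threshold by repeated bisection as in mistake-bound learning (Littlestone 1988), and sharing each reward between the two sides of a match (Buchbinder et al. 2007, Devanur et al. 2013, Goyal et al. 2020). Ranking by waiting time is also an old idea. It is the LRU-$K$ rule of O'Neil et al. (1993), and its analysis here is the usual one for greedy matching. The new ingredients are the hard instances and the randomized ranking of Section 3.1.

## 2. Horizon-Free Online Display Ranking

Section 2.1 adds a sign-up history to the model of the VM study. Section 2.2 gives an upper bound for all online algorithms and then an algorithm that matches it.

### 2.1. Model

**Model Dynamics.** There are $n$ opportunities. Opportunity $i$ has an equity threshold $m_i\in\mathbb N$ and a finite list of past sign-ups, each with a positive *age*. Let $Y_i(h)$ count its past sign-ups of age at most $h$. The platform knows these data, the weight $\gamma\in[0,1]$, and a finite set $\mathcal H\subset[0,\infty)$ of candidate horizons.

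Volunteers $t=1,\dots,T$ then arrive. The sequence is fixed in advance by an adversary and is unknown to the platform. On each arrival, the platform observes the volunteer's choice behavior, displays a ranking of the opportunities, and sees the resulting sign-up, if any. Let $Z_{i,t}$ be the number of sign-ups for $i$ among the first $t$ volunteers.

**Assumption 1.** *Volunteer $t$ has a random set $N_t$ of acceptable opportunities, drawn independently across volunteers from an arbitrary distribution. The volunteer signs up for the highest-ranked member of $N_t$, and leaves if $N_t$ is empty.*

The platform observes the distribution of $N_t$. Deterministic sets give online $b$-matching, and sets with independent memberships give the cascade model without abandonment (Kempe and Mahdian 2008). The VM study allows more general choice functions. Example 1 shows that our question needs some restriction on them.

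**Platform Objective.** Under horizon $h$, the counter of opportunity $i$ starts at $Y_i(h)$. Its *remaining threshold* is $r_i(h)=\max\{0,m_i-Y_i(h)\}$, which is non-increasing in $h$. Equity and the overall objective are
$$W_h=\sum_{i=1}^n\min\{Z_{i,T},r_i(h)\},\qquad V_h=\gamma\sum_{i=1}^n Z_{i,T}+(1-\gamma)W_h .$$
The objective of the VM study is $V_0$. With unit thresholds, $W_h$ counts the opportunities that receive a sign-up after having had none during the look-back period.

**Performance Metric.** Let $\mathrm{OPT}_h$ be the largest value of $V_h$ achievable with advance knowledge of $h$ and of all the realized sets $N_t$. This benchmark is at least as strong as the clairvoyant of the VM study. The two coincide for deterministic sets, which are all that our hard instances use, so our results hold for either.

**Definition 1 (Horizon-Free Competitive Ratio).** *The horizon-free competitive ratio of an online algorithm on a class of instances is the largest $c$ such that $\mathbb E[V_h]\ge c\,\mathbb E[\mathrm{OPT}_h]$ for every instance in the class and every $h\in\mathcal H$.*

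Under Assumption 1, every ranking algorithm produces the same number $T^+$ of sign-ups, one for each non-empty $N_t$. Let $Q_h\le T^+$ be the size of a largest matching of volunteers to acceptable opportunities with capacities $r_i(h)$. Then $\mathrm{OPT}_h=\gamma T^++(1-\gamma)Q_h$. For $c\le1$,
$$\mathbb E[W_h]\ge c\,\mathbb E[Q_h]\quad\Longrightarrow\quad \mathbb E[V_h]\ge\big(\gamma+(1-\gamma)c\big)\,\mathbb E[\mathrm{OPT}_h], \tag{1}$$
because the difference between the two sides of the conclusion is at least $\gamma(1-\gamma)(1-c)\,\mathbb E[T^+-Q_h]\ge0$.

If $h$ is known, the platform can rank by increasing $Z_{i,t-1}/r_i(h)$, placing opportunities with $r_i(h)=0$ last. This is balancing on the realized sets, so $c$ tends to $1-1/e$ as the positive remaining thresholds grow (Mehta et al. 2007). Then (1) recovers the VM study's ratio $(e-1+\gamma)/e$.

### 2.2. Algorithm Design and Analysis

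We begin with our main result.

**Theorem 1 (Upper Bound on Horizon-Free Competitive Ratio).** *Fix $\gamma\in[0,1]$ and integers $d,m\ge1$. No online algorithm, deterministic or randomized, has a horizon-free competitive ratio greater than*
$$\gamma+\frac{1-\gamma}{2\cos^2(\pi/(d+3))}.$$
*This holds even when all thresholds equal $m$, all remaining thresholds are $0$ or $m$, and each $N_t$ is deterministic with at most $d$ members.*

For $\gamma=0$, the bound is below $0.616$ at $d=4$ and below $0.507$ at $d=25$.

To see where the loss comes from, note that a sign-up can be wasted in two ways. A recently served opportunity may turn out not to count under the true horizon. A long-waiting opportunity is more likely to count, but it may later attract volunteers who accept nothing else. In our instance, each volunteer of the main phase accepts $d$ opportunities, chosen so that every one of them carries a large combined risk.

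The proof, in Appendix A.1, has four steps. (i) We build the arrivals from nested random blocks, each of which is either kept or discarded after it has been played. (ii) We show that one fixed history allows a horizon to separate the kept opportunities from the discarded ones, whatever the outcome. (iii) We compute the benchmark. (iv) We bound the value of each of a volunteer's $d$ options.

Before turning to algorithms, we explain the role of Assumption 1.

**Example 1.** *Let $\gamma=0$. There are $K$ opportunities with unit thresholds, and under the $k$-th horizon exactly opportunities $1,\dots,k$ have a positive remaining threshold. A single volunteer looks only at the top position, and signs up with probability $\delta^{K-k}$ if it holds opportunity $k$. Any algorithm puts some $k$ on top with probability at most $1/K$. Under the $k$-th horizon, it then earns at most a $1/K+\delta$ fraction of what displaying $k$ earns.*

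Thus, with unrestricted choice functions and $\gamma=0$, no constant guarantee is possible even if all arrivals are known. Assumption 1 removes this conflict within a single arrival, and the following rule takes advantage of that.

**Definition 2 (Longest-Wait Ranking).** *Give age $0$ to sign-ups made by the arriving volunteers. The* wait *of opportunity $i$ is the age of its $m_i$-th most recent sign-up, or $\infty$ if it has fewer than $m_i$ sign-ups. The longest-wait algorithm ranks opportunities by decreasing wait.*

**Proposition 1 (Lower Bound for Longest-Wait Ranking).** *Under Assumption 1, the longest-wait algorithm has horizon-free competitive ratio at least $(1+\gamma)/2$.*

The proof is in Appendix A.2. Letting $d\to\infty$ in Theorem 1 gives a matching upper bound.

**Corollary 1 (Optimal Algorithm).** *Under Assumption 1, the best horizon-free competitive ratio is exactly $(1+\gamma)/2$, and longest-wait ranking attains it. The same is true if all thresholds are required to equal any fixed $m\ge1$.*

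The optimal algorithm is deterministic and needs neither $\gamma$, nor $\mathcal H$, nor the volunteers' choice behavior. For a known horizon, either randomization or large thresholds is enough to beat greedy. Here the two together are not enough.

## 3. Selective Volunteers, Two Horizons, and Ordinal Weights

The limit in Corollary 1 uses large acceptable sets and a very large number of horizons. We consider each feature in turn, and then apply our results to weighted matching.

### 3.1. Selective Volunteers

Longest-wait ranking favors an opportunity until it reaches its threshold. To add some balancing, we replace the remaining threshold by a random fraction of it.

**Definition 3 (Random-Bar Ranking).** *Given $d$, let $\sigma=1/(8d)$. For each volunteer $t$, independently draw $\theta_t\in(0,1)$ with density $\mu(\theta)=1+3\sigma(2\theta-1)$. Rank the opportunities in decreasing order of*
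$$\mathrm{score}_{i,t}=\max\{h\in\mathcal H: Z_{i,t-1}<\theta_t\,r_i(h)\},$$
*where $\max\emptyset=-\infty$ and ties are broken by index.*

**Theorem 2 (Lower Bound for Random-Bar Ranking).** *Suppose Assumption 1 holds and $|N_t|\le d$ always. For every $h\in\mathcal H$ whose positive remaining thresholds are all at least $\underline m\ge1$, random-bar ranking satisfies*
$$\mathbb E[V_h]\ge\left(\frac{1+\gamma}2+(1-\gamma)\Big(\frac1{128d^2}-\frac1{16d\,\underline m}\Big)\right)\mathbb E[\mathrm{OPT}_h].$$

The proof, in Appendix B.1, rests on a property that holds for all horizons together: if some acceptable opportunity has a fill rate below $\theta_t$, then so does the one that gets the sign-up. A volunteer sees at most $d$ distinct fill rates, so the chosen one is, on average, some distance below $\theta_t$. That distance produces the gain over one half. Theorems 1 and 2 together determine its order.

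**Corollary 2 (Value of Selectivity).** *Under Assumption 1, consider instances with $|N_t|\le d$ whose positive remaining thresholds are all at least a given $\underline m\ge16d$. The best horizon-free competitive ratio on this class is $(1+\gamma)/2+\Theta((1-\gamma)/d^2)$, with absolute implied constants.*

### 3.2. Two Horizons

A platform may care about only two horizons, such as a week and a month. For $\gamma<1$, the single-horizon guarantee is already out of reach.

**Proposition 2 (Upper Bound for Two Horizons).** *For every $m\ge1$, no online algorithm has horizon-free competitive ratio greater than $\gamma+0.618(1-\gamma)$ on instances with $|\mathcal H|=2$, deterministic acceptable sets, and remaining thresholds in $\{0,m\}$.*

The proof is in Appendix B.2. We have not optimized the constant.

### 3.3. Connection to Ordinal Matching

In online vertex-weighted matching, offline vertex $i$ has a capacity $m_i$ and earns a weight $w_i\ge0$ per match. Online vertices arrive adversarially and reveal their neighbors. Call an algorithm *ordinal* if its only information about the weights is a list of the offline vertices in non-increasing order of weight.

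**Corollary 3 (Ordinal Vertex-Weighted Matching).** *For every common capacity $m\ge1$, the best competitive ratio of an ordinal algorithm is $1/2$, even if randomized or fractional assignments are allowed. If online degrees are at most $d$ and all capacities are at least $16d$, the best ratio of a randomized ordinal algorithm is $1/2+\Theta(1/d^2)$.*

The proof is in Appendix B.3. It follows that the numerical weights used by Aggarwal et al. (2011) cannot be replaced by their order in any algorithm that improves on greedy.

## 4. Conclusion

In our adversarial model, the whole worst-case advantage of balancing over greedy depends on knowing something about the look-back horizon. A platform that commits to one horizon can approach $(e-1+\gamma)/e$ when remaining thresholds are large. A platform that must answer to arbitrary horizons can guarantee $(1+\gamma)/2$ and no more, and ranking by waiting time achieves this. These are worst-case statements, and they do not predict how the rules compare on real traffic.

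Three questions remain open. We do not know the best ratio for a fixed number of horizons, even two. We do not know whether the gain of order $1/d^2$ is available with unit thresholds. Finally, we treat the history as given and credit the algorithm only for new sign-ups. One could instead let the algorithm generate the history and compare it with the optimum on every complete time window. Our upper bounds do not address that version.

## Appendix A: Omitted Details from Section 2.2

### A.1. Proof of Theorem 1

We construct a fixed history together with a random pair consisting of an arrival sequence and a horizon. The distribution of this pair does not depend on the algorithm.

Let $\varphi=\pi/(d+3)$ and $\beta=1/(4\cos^2\varphi)\in(1/4,1/2]$. For $0\le k\le d$, define
$$a_k=\frac{\sin k\varphi}{2\cos\varphi\,\sin(k+1)\varphi},\qquad\text{so that}\qquad 1-a_k=\frac{\sin(k+2)\varphi}{2\cos\varphi\,\sin(k+1)\varphi}>0 .$$
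These formulas and $(d+3)\varphi=\pi$ give
$$a_0=0,\qquad a_k(1-a_{k-1})=\beta\quad(1\le k\le d),\qquad a_1=1-a_d=\beta. \tag{2}$$
Since $x\mapsto\beta/(1-x)$ is increasing on $[0,1)$, we have $a_0<a_1<\dots<a_d<1$. Put $q_k=a_{k-1}/a_k$. Fix a large integer $B$, and let $\tau_k=B^{k-1}$ and $\varepsilon=(d+3)/\sqrt B$.

**Step (i): Constructing the Arrivals.** A *cohort* is a run of $m$ volunteers with the same acceptable set. A *level-$k$ block* is a random procedure that issues $\tau_k$ cohorts and *introduces* some previously unused opportunities.

When a block ends, each opportunity it introduced is either *discarded* or *live*. Each cohort of the block has exactly one live opportunity *reserved* for it. The cohort accepts that opportunity, and different cohorts have different ones. The other live opportunities are the block's *spares*. These labels are only bookkeeping and do not restrict the algorithm. All random draws are independent and are made at the moment described.

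A level-$1$ block introduces $1+\xi$ opportunities, where $\xi$ is binomial with $3$ trials and mean $1/\beta-1$. It issues one cohort, which accepts the first of these opportunities. That one is reserved for the cohort, and the others are spares.

A level-$k$ block, for $2\le k\le d$, maintains a *pool* that is initially empty. It performs $B$ rounds of the following form.

1. If the pool has fewer than $\tau_{k-1}$ members, introduce just enough new opportunities to bring it to that size.
2. Remove the $\tau_{k-1}$ earliest-introduced members of the pool, and call them the *guests* of this round. Run a new level-$(k-1)$ block, adding the $j$-th guest to the acceptable set of its $j$-th cohort. The guests play no other role inside this sub-block.
3. After the sub-block ends, *keep* it with probability $q_k$.
   - If it is not kept, discard every opportunity it introduced, cancel its reservations, and reserve the $j$-th guest for its $j$-th cohort.
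   - If it is kept, its reservations and discards stand. Each guest and each spare of the sub-block then tosses a *pool coin*. With probability $a_k$ it joins the pool, and otherwise it becomes a spare of the level-$k$ block.

After round $B$, the remaining members of the pool also become spares. By induction on $k$, a block ends in the state described above.

The full sequence consists of one level-$d$ block followed by a final phase. Let $F$ be the set of spares of that block. For each $i\in F$, the final phase issues one cohort that accepts only $i$. A cohort of the level-$d$ block accepts its level-$1$ opportunity and one guest from each of the levels $2,\dots,d$. Hence every acceptable set has at most $d$ members.

**Step (ii): Fixing the History.**

**Lemma 1.** *There are a fixed finite set of opportunities with thresholds $m$, a fixed history, and a fixed finite set $\mathcal H$ with the following properties. All remaining thresholds are $0$ or $m$. The identity of each introduced opportunity is determined by the draws made before its introduction. For every outcome, there is an $h\in\mathcal H$ such that $r_i(h)=m$ for all opportunities that end up live, and $r_i(h)=0$ for all that are discarded.*

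*Proof.* Each opportunity will have $m$ past sign-ups of one common age, which we call its age. Maintain an open interval $J$, initially $(0,1)$, as follows.

- To introduce an opportunity, take the one whose age is the midpoint of $J$. Then replace $J$ by its lower half.
- When a sub-block starts, split $J$ into a lower half $J^-$ and an upper half $J^+$, and set $J=J^-$.
- If that sub-block is later not kept, set $J=J^+$. If it is kept, leave $J$ as it is.

By induction on the level, while a sub-block runs, both $J$ and the ages it introduces stay inside its interval $J^-$.

We claim that at all times, discarded opportunities have age at most $\inf J$, and all other introduced opportunities have age at least $\sup J$. Shrinking $J$ preserves this, and so does an introduction. Now suppose a sub-block is not kept. Its opportunities have ages in $J^-$, hence at most $\inf J^+$. An opportunity introduced before the sub-block began has not been discarded in the meantime. It satisfied the claim at that time for an interval containing $J^+$, so it still does. This proves the claim.

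In particular, each new age differs from all earlier ones in the same run, so no opportunity is introduced twice. Let $h$ be the midpoint of the final $J$. Live opportunities have age above $h$, so $r_i(h)=m$. Discarded ones have age below $h$, so $r_i(h)=0$.

The procedure has finitely many outcomes. Create one opportunity for each age that occurs in some outcome, and let $\mathcal H$ be the set of possible values of $h$. ∎

From now on, $h$ denotes this random horizon.

**Step (iii): Computing the Benchmark.** Let $L_k$ be the number of live opportunities at the end of a level-$k$ block. It equals $\tau_k$ plus the number of spares.

The full sequence has $\tau_d+|F|=L_d$ cohorts. Assigning each cohort to its reserved opportunity, or to its member of $F$, makes every sign-up count toward equity. Therefore
$$T^+=Q_h=\mathrm{OPT}_h=mL_d. \tag{3}$$

**Lemma 2.** *For $1\le k\le d$, we have $\ \tau_k/a_k\le\mathbb E[L_k]\le\tau_k\big(1/a_k+(k-1)\varepsilon\big)$.*

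*Proof.* We prove this by induction, together with the deterministic bound $L_k\le(k+3)\tau_k$. For $k=1$, we have $L_1\le4$ and $\mathbb E[L_1]=1/\beta=1/a_1$.

Let $k\ge2$ and write $\tau=\tau_{k-1}$. Let $D\le B\tau$ be the total number of opportunities that the block introduces in item 1. Its live opportunities are these $D$, together with the live opportunities of its kept sub-blocks. Thus $L_k\le(k+3)\tau_k$ and
$$\mathbb E[L_k]=Bq_k\,\mathbb E[L_{k-1}]+\mathbb E[D]. \tag{4}$$
Since $q_k/a_{k-1}=1/a_k$, the lower bound follows. For the upper bound it suffices to show that $\mathbb E[D]\le\varepsilon\tau_k$.

Let $R_j$ be the number of opportunities that join the pool in item 3 of round $j$. The guests and the spares of the sub-block together number exactly that sub-block's $L_{k-1}$, which depends only on the sub-block's own draws. So the $R_j$ are independent and identically distributed, take values in $[0,(k+2)\tau]$, and satisfy
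$$\mathbb E[R_j]=q_ka_k\,\mathbb E[L_{k-1}]\ge\tau .$$

Let $\ell$ be the last round in which item 1 introduces an opportunity. The pool is empty just after the guests of that round are removed. Hence
$$D=\ell\tau-\sum_{j<\ell}R_j\le\tau+\max_{0\le b\le B}\Big|\sum_{j\le b}\big(\mathbb E[R_j]-R_j\big)\Big| .$$
By Doob's $L^2$ maximal inequality, the expected maximum is at most $2\sqrt{B\operatorname{Var}(R_1)}\le(k+2)\tau\sqrt B$. Therefore $\mathbb E[D]\le(d+3)\tau\sqrt B=\varepsilon\tau_k$. ∎

**Step (iv): Bounding the Online Algorithm.** For $1\le c\le\tau_d$, let $\mathcal F_c$ denote all draws made before the $c$-th cohort is issued.

**Lemma 3.** *If the $c$-th cohort accepts opportunity $i$, then*
$$\Pr\big(i\text{ is reserved at the end of the level-}d\text{ block}\mid\mathcal F_c\big)\le\beta/a_d .$$

*Proof.* All probabilities are conditional on $\mathcal F_c$. The cohort lies in nested blocks $C_1\subset\dots\subset C_d$ of levels $1,\dots,d$. For $j\ge2$, let $K_j$ be the event that $C_j$ keeps $C_{j-1}$. None of these draws has been made yet.

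Let $k$ be the level that added $i$ to the cohort's acceptable set. Then $i$ was introduced within $C_k$ and is certain to be live when $C_k$ ends. For $k\ge2$ this is because $C_k$ never discards an opportunity that has been in its pool. So $i$ is live at the end of $C_d$ exactly when $K_{k+1},\dots,K_d$ all occur, and
$$\Pr(i\text{ ends live})=\prod_{j=k+1}^dq_j=\frac{a_k}{a_d}. \tag{5}$$
For $k=1$ this is $\beta/a_d$, and we are done. For $k\ge2$, we subtract the probability that $i$ ends in $F$.

Consider any opportunity that is about to toss a pool coin in a level-$j$ block. It fails to become a spare of that block only if, for some $\ell\ge1$, it is reserved at its $\ell$-th subsequent turn as a guest. This requires $\ell$ successful pool coins, $\ell-1$ kept sub-blocks, and then one sub-block that is not kept. Each of these is a fresh draw. Whatever the past, the failure probability is therefore at most
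$$\sum_{\ell\ge1}a_j^\ell q_j^{\ell-1}(1-q_j)=\frac{a_j-a_{j-1}}{1-a_{j-1}} .$$
So the opportunity becomes a spare with conditional probability at least $s_j=(1-a_j)/(1-a_{j-1})$.

Opportunity $i$ is currently a guest in $C_k$. It ends in $F$ if the following happen in turn: $K_k$ occurs, $i$ becomes a spare of $C_k$, $K_{k+1}$ occurs, $i$ becomes a spare of $C_{k+1}$, and so on up to $C_d$. Conditioning in this order and using (2),
$$\Pr(i\in F)\ge\prod_{j=k}^dq_js_j=\frac{a_{k-1}}{a_d}\cdot\frac{1-a_d}{1-a_{k-1}}=\frac{a_{k-1}a_k}{a_d}. \tag{6}$$
An opportunity that ends live is either reserved or in $F$. By (5), (6) and (2), the probability that $i$ ends reserved is at most $a_k(1-a_{k-1})/a_d=\beta/a_d$. ∎

Now fix any online algorithm. Discarded opportunities contribute nothing to $W_h$, and opportunities that were never introduced receive no sign-ups. Each member of $F$ contributes at most $m$. Hence
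$$W_h\le m|F|+\#\{\text{sign-ups for opportunities that end reserved}\}. \tag{7}$$

Only the first $\tau_d$ cohorts can contribute to the last term. By Lemma 1, the algorithm's decisions for cohort $c$ depend only on $\mathcal F_c$ and on its own randomness, which is independent of the construction. Lemma 3 therefore bounds the expectation of the last term by $m\tau_d\beta/a_d$. By Lemma 2 and (2),
$$\mathbb E|F|=\mathbb E[L_d]-\tau_d\le\tau_d\,(\beta/a_d+d\varepsilon).$$
Combining these bounds with $\mathbb E[L_d]\ge\tau_d/a_d$ gives
$$\mathbb E[W_h]\le m\tau_d\,(2\beta/a_d+d\varepsilon)\le(2\beta+d\varepsilon)\,m\,\mathbb E[L_d]. \tag{8}$$
By (3), it follows that $\mathbb E[V_h]\le\big(\gamma+(1-\gamma)(2\beta+d\varepsilon)\big)\,\mathbb E[\mathrm{OPT}_h]$.

A horizon-free guarantee holds for each realized sequence and horizon, so it also holds on average. The algorithm's ratio is therefore at most $\gamma+(1-\gamma)(2\beta+d\varepsilon)$. Letting $B\to\infty$ sends $\varepsilon$ to $0$ and proves the theorem. ∎

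Inequality (7) is linear in the assignments. Thus (8) also holds for algorithms that may reject a volunteer or split one fractionally among acceptable opportunities.

### A.2. Proof of Proposition 1

Fix $h$ and the realized sets $N_t$. When volunteer $t$ arrives, the wait of $i$ exceeds $h$ exactly when $Z_{i,t-1}+Y_i(h)<m_i$, that is, when $Z_{i,t-1}<r_i(h)$. Such opportunities are ranked above all others. So if $N_t$ contains one, volunteer $t$ increases $W_h$ by one.

Take a matching of size $Q_h$, and consider its pairs $(t,i)$. The pairs with $Z_{i,T}\ge r_i(h)$ number at most $\sum_{i:Z_{i,T}\ge r_i(h)}r_i(h)\le W_h$. In every other pair, volunteer $t$ increased $W_h$, so these also number at most $W_h$. Thus $Q_h\le2W_h$, and (1) completes the proof. ∎

## Appendix B: Omitted Details from Section 3

### B.1. Proof of Theorem 2

Fix $h$ and write $r_i=r_i(h)$. Condition on all the sets $N_t$, so that the only remaining randomness is in the $\theta_t$. Define the fill rate $f_{i,t}=\min\{1,Z_{i,t}/r_i\}$, with $f_{i,t}=1$ if $r_i=0$.

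**Step (i): Sharing the Rewards.** For $y\in[0,1]$, let
$$g(y)=\frac{1+\sigma^2+\sigma(2y-1)}2\in(0,1),\qquad G(y)=\int_0^yg(\theta)\,d\theta .$$
The function $g$ has slope $\sigma$, and $G(1)=(1+\sigma^2)/2=1/2+1/(128d^2)$.

Start with $\alpha_i=0$ for all $i$. If volunteer $t$ signs up for an opportunity $i$ with $f_{i,t-1}<1$, set $\lambda_t=1-g(f_{i,t-1})$ and add $g(f_{i,t-1})$ to $\alpha_i$. Otherwise set $\lambda_t=0$. These quantities are non-negative, and $W_h=\sum_t\lambda_t+\sum_i\alpha_i$.

For $r_i>0$, we have $g(z/r_i)=r_i\int_{z/r_i}^{(z+1)/r_i}g-\sigma/(2r_i)$. Summing over the at most $r_i$ sign-ups credited to $i$ gives
$$\frac{\alpha_i}{r_i}\ge G(f_{i,T})-\frac{\sigma}{2\underline m}. \tag{9}$$

**Step (ii): Bounding Each Volunteer's Share.**

**Lemma 4.** *If $i\in N_t$, then $\ \mathbb E[\lambda_t\mid\theta_1,\dots,\theta_{t-1}]+G(f_{i,t-1})\ge G(1)$.*

*Proof.* Let $y=f_{i,t-1}$ and $x=1-y$. The claim is immediate if $y=1$. Otherwise, let $y=y_1<\dots<y_\ell$ be the distinct current fill rates in $[y,1)$ among the members of $N_t$. Then $\ell\le d$. Put $y_{\ell+1}=1$.

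Remaining thresholds are non-increasing in the horizon. Hence an opportunity has score at least $h$ exactly when its fill rate is below $\theta_t$. Suppose $\theta_t\in(y_j,y_{j+1})$. Then $i$ has score at least $h$, and so does the opportunity that receives the sign-up. The fill rate of that opportunity is below $\theta_t$, and is therefore at most $y_j$. Thus
$$\lambda_t\ge1-g(y_j)=1-g(\theta_t)+\sigma(\theta_t-y_j).$$

We have $\mu\ge1-3\sigma\ge5/8$. By Cauchy–Schwarz, $\sum_j(y_{j+1}-y_j)^2\ge x^2/d=8\sigma x^2$. Integrating over $\theta_t$ gives
$$\mathbb E[\lambda_t\mid\theta_1,\dots,\theta_{t-1}]\ge\int_y^1(1-g)\mu\,d\theta+\frac52\sigma^2x^2. \tag{10}$$

Write $u=2\theta-1\in[-1,1]$. Direct expansion shows that
$$2\big[(1-g)\mu-g\big]=(\sigma-3\sigma^3)u-2\sigma^2-3\sigma^2u^2\ge(\sigma-3\sigma^3)u-5\sigma^2 .$$
Also $\int_y^1u\,d\theta=x(1-x)$ and $G(1)-G(y)=\int_y^1g\,d\theta$. Together with (10), these yield
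$$\begin{aligned}2\big(\mathbb E[\lambda_t\mid\theta_1,\dots,\theta_{t-1}]+G(y)-G(1)\big)&\ge(\sigma-3\sigma^3)x(1-x)-5\sigma^2x+5\sigma^2x^2\\&=\sigma(1-5\sigma-3\sigma^2)\,x(1-x).\end{aligned}$$
The last expression is non-negative because $\sigma\le1/8$. ∎

**Step (iii): Comparing with the Benchmark.** Let $M$ be a matching of size $Q_h$, chosen as a function of the sets $N_t$ alone. It uses each volunteer at most once and each opportunity $i$ at most $r_i$ times. Since $G(f_{i,T})\ge G(f_{i,t-1})$, inequality (9) and Lemma 4 give
$$\mathbb E[W_h]\ge\sum_{(t,i)\in M}\mathbb E\Big[\lambda_t+\frac{\alpha_i}{r_i}\Big]\ge\Big(\frac12+\frac1{128d^2}-\frac1{16d\,\underline m}\Big)Q_h .$$
Taking expectations over the sets $N_t$ and applying (1) proves the theorem. ∎

### B.2. Proof of Proposition 2

Let $\mathcal H=\{1,3\}$, and let $s$ be a multiple of $10$. There are two sets $A$ and $A'$ of $s$ opportunities each, all with threshold $m$. Members of $A$ have no past sign-ups, and members of $A'$ have $m$ past sign-ups of age $2$. Thus $A$ counts under both horizons, while $A'$ counts only under $h=1$.

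A *sweep down to size $b$* is the usual triangular sequence (Karp et al. 1990). It starts with $S=A$. While $|S|>b$, it issues a cohort of $m$ volunteers accepting $S$, and then deletes a uniformly random member of $S$. The instance is as follows.

1. Run a sweep down to size $0.3s$, in which each cohort also accepts all of $A'$.
2. With probability $2/3$, set $h=3$. Otherwise, set $h=1$ and run an independent second sweep down to size $0.6s$, without $A'$.
3. Let $F$ be the final set $S$ of the last sweep. For each $i\in F$, issue a cohort that accepts only $i$.

The benchmark assigns each cohort of the last sweep to the opportunity deleted after it. If there are two sweeps, it assigns the cohorts of the first to distinct members of $A'$. Every sign-up then counts toward equity, so
$$\mathbb E[\mathrm{OPT}_h]=\mathbb E[T^+]=ms\big(\tfrac23+\tfrac13\cdot1.7\big)=\tfrac{37}{30}\,ms .$$

For any online algorithm, $W_h$ is at most $m|F|$ plus the number of sign-ups for opportunities $i\notin F$ with $r_i(h)>0$. We have $\mathbb E|F|=0.4s$.

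Consider a sign-up made when $|S|=us$, and condition on the past. In the first sweep, a sign-up for a member of $A'$ enters this count with probability $1/3$. One for a member of $S$ enters it with probability
$$\tfrac23\Big(1-\frac{0.3}u\Big)+\tfrac13\cdot0.4=0.8-\frac{0.2}u .$$
The two probabilities are equal at $u=3/7$. In the second sweep, which occurs with probability $1/3$, the probability is $1-0.6/u$. Summing over cohorts, as $s\to\infty$,
$$\begin{aligned}\frac{\mathbb E[W_h]}{ms}&\le0.4+\int_{0.3}^1\max\Big\{\frac13,\,0.8-\frac{0.2}u\Big\}du+\frac13\int_{0.6}^1\Big(1-\frac{0.6}u\Big)du+o(1)\\&=\frac{31}{30}-\frac15\ln\frac{35}9+o(1).\end{aligned}$$
Dividing by $37/30$ gives the limit $(31-6\ln(35/9))/37<0.6177$. Averaging the horizon-free guarantee as in Appendix A.1 completes the proof. ∎

### B.3. Proof of Corollary 3

*Upper bounds.* Use the instance of Appendix A.1, with capacities $m$ and with the opportunities listed by decreasing age. Give weight $1$ to opportunities older than the realized $h$, and weight $0$ to the rest. The list is the same in every outcome, so an ordinal algorithm learns nothing from it about the draws. Its total weight is $W_h$, and the optimum is $mL_d$.

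By (8), which also covers fractional assignments, its ratio is at most $1/(2\cos^2(\pi/(d+3)))$ on instances of degree at most $d$. This is $1/2+O(1/d^2)$, and it tends to $1/2$ as $d\to\infty$. If distinct positive weights are required, add $\delta$ times the age to each weight and let $\delta\to0$.

*Lower bounds.* Suppose the list is $1,\dots,n$, so that $w_1\ge\dots\ge w_n\ge w_{n+1}:=0$. Give vertex $j$ an artificial history of $m_j$ sign-ups of age $n+1-j$, and let $\mathcal H=\{0,\dots,n-1\}$. Under horizon $n-j$, the vertices $1,\dots,j$ have their full capacities as remaining thresholds, and all others have $0$.

Run one of our ranking algorithms, treating sign-ups beyond capacity as rejections. Suppose it guarantees $\mathbb E[W_h]\ge c\,Q_h$ for all $h$. Then its expected weight is
$$\sum_{j=1}^n(w_j-w_{j+1})\,\mathbb E[W_{n-j}]\ \ge\ c\sum_{j=1}^n(w_j-w_{j+1})\,Q_{n-j}.$$
Any feasible matching has at most $Q_{n-j}$ matches to the vertices $1,\dots,j$, so the last sum is at least the optimal weight. Longest-wait ranking gives $c=1/2$, which is the known guarantee for greedy. When degrees are at most $d$ and capacities are at least $16d$, random-bar ranking gives $c=1/2+1/(256d^2)$. ∎
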